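# All-Distances Sketches in Linear Space with Retrieval Time Quasi-Polynomial in the Sketch Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *all-distances sketches (ADSs)* of an $n$-vertex graph occupy about $nk\ln n$ words, where $k$ controls the accuracy. On a sparse graph, this is far more than the graph itself. The *sketch retrieval shortcuts* of Akiba and Yano reduce the space in experiments, but not in the worst case. We show that the space need not depend on $k$ at all. For any directed graph of size $m$ with positive, polynomially bounded integer lengths, we build a data structure of $O(m)$ words in $m^{1+o(1)}$ expected time. With high probability, it returns the exact ADS of every vertex, for every $k$ chosen at query time, in time $\kappa^{O(\log\kappa)}$, where $\kappa=k+\log n$. For undirected graphs, a prescribed $k$, and $(1+\delta)$-approximate distances with constant $\delta$, the retrieval time becomes polynomial in $\kappa$. The main tool is an index of $O(m/s)$ words that, together with the graph, gives the exact distance from any vertex to a fixed target set in time $s^{O(\log s)}$.

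**Keywords:** Graphs; All-distances sketches; Space-time trade-offs; Distance oracles

## 1. INTRODUCTION

The *all-distances sketch (ADS)* of a vertex is a random sample of the other vertices in which nearby vertices are favored [9, 10]. It supports estimators of neighborhood sizes, closeness centralities, similarities, and influence. For neighborhood sizes the relative error is $O(1/\sqrt{k})$, and a sketch has about $k\ln n$ entries. Halving the error therefore quadruples the storage.

Akiba and Yano [3] identified this storage as the main obstacle to using ADSs. They proposed to keep a smaller structure from which any one sketch can be recovered on demand. Their *sketch retrieval shortcuts (SRS)* omit entries that a restricted search can rediscover, and they work well on real networks. However, their proven size bound is still $O(nk\log n)$. This bound is essentially attained even on sparse planar graphs (Appendix A).

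Thus, two extremes are available in the worst case. We can store the sketches and pay a factor of $k\log n$ in space. Alternatively, we can store only the graph and search all of it at each query. The question left open is whether space proportional to the graph can be combined with a retrieval time that depends only on the size of one sketch.

### 1.1 Contributions

We answer this question affirmatively. Throughout, $m$ is the number of vertices plus the number of edges, lengths are positive integers bounded by $n^{O(1)}$, and $\kappa=k+\log n$. The graph and the vertex ranks take $O(m)$ words and are available to queries. An *index* is whatever we store in addition. "With high probability" refers to a single event, of probability $1-O(1/n)$, on which all queries are answered correctly.

**Theorem 1.1** (Linear space)**:** *Every directed graph has an index of $O(m/\log n)$ words that, with high probability, returns the exact ADS of any vertex for any $k$ in $\kappa^{O(\log\kappa)}$ time. It can be built in $m\,2^{O(\sqrt{\log n})}$ expected time.*

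The total space is $O(m)$ words. This is optimal in the worst case for a structure that serves all $k$. Indeed, the sketches for $k=n$ reveal every edge length of a bipartite graph directed from one side to the other. To our knowledge, no linear-space structure with retrieval time subexponential in the sketch size was known, even for graphs of bounded degree.

Theorem 1.1 follows from a general trade-off.

**Theorem 1.2** (Trade-off)**:** *For every directed graph and integers $1\le k\le n$ and $s\ge2$, there is an index of $O(m\kappa\log^2 n/s)$ words that, with high probability, returns the exact ADS of any vertex in $\kappa\log^3 n\cdot s^{O(\log s)}$ time. It can be built in $m\kappa\log^3 n\cdot s^{O(1)}$ expected time.*

For example, for any fixed $\varepsilon>0$, retrieval time $k^{1+\varepsilon}\,\mathrm{polylog}\,n$ is possible with an index of $mk\,\mathrm{polylog}\,n/2^{\Omega(\sqrt{\log k})}$ words. On undirected graphs, a small distance error makes retrieval polynomial in linear space.

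**Theorem 1.3** (Undirected graphs)**:** *For every undirected graph, $1\le k\le n$, and $0<\delta\le1/2$, there is a function $\tilde d$ that is independent of the ranks and lies between the distance $d$ and $(1+\delta)d$, with the following property. An index of $O(m)$ words returns, with high probability, the ADS of any vertex with respect to $\tilde d$ in $(\kappa/\delta)^{O(\log(1/\delta))}$ time. It can be built in $m(\kappa/\delta)^{O(1)}$ expected time.*

The core of the paper is a way to compress one shortest-path computation. An index of $O(m/s)$ words determines the distance from any vertex to a fixed target set in $s^{O(\log s)}$ time (Lemma 6.1). The obvious method, which stores some distances and searches for them, takes time exponential in $s$. The same tool gives new trade-offs for distance oracles (Section 8).

Our results are theoretical. The constants in the exponents are large (about $24$ in $s^{O(\log s)}$), and we do not claim an improvement over SRSs in practice.

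**Earlier ideas.** Lower bounds on distances obtained from landmarks are due to Goldberg and Harrelson [15]. Eden, Indyk, and Xu [12, Theorem 1.10] proved, under a tie-breaking assumption, that random landmarks leave few vertices unpruned on average. Lemma 4.3 uses their counting argument, which is akin to those for least-element lists [9], bunches [20], and graph containers [18]. Those landmark methods *store* the distances between all landmarks and all vertices, which we cannot afford. Our new step is to *recompute* the landmark bound locally, as a shortest-path problem of the same kind in the reversed graph.

Keeping every $L$-th level of a tree and halving path lengths follows the outline of Barnes et al. [6], whose algorithm scans the whole graph. Alternating squaring with sparsification is reminiscent of derandomized squaring [19]. Section 6.2 uses color coding [4]. Section 7 uses the balls and clusters of [20] and the ball-by-ball path decomposition of [1, 2].

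**Organization.** Section 2 fixes the notation, and Section 3 recalls ADSs. Section 4 introduces *shortlists* and their retrieval, and Section 5 constructs them. Section 6 proves Theorems 1.1 and 1.2, and Section 7 proves Theorem 1.3. Section 8 treats distance oracles, and Section 9 concludes.

## 2. PRELIMINARIES

### 2.1 Notations

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, stored as adjacency arrays in both directions. Note that $m=n+|E|\le n^2$. Logarithms are binary unless written $\ln$. Table 1 summarizes the notation.

**Table 1: Main symbols.**

| Symbol | Meaning |
|---|---|
| $\ell(u,v)$, $d(u,v)$ | Edge length and distance from $u$ to $v$. |
| $r(v)$, $\mathcal A_k(u)$ | Rank of $v$ and ADS of $u$. |
| $\varphi_Y(u)$ | Distance to, and ID of, the member of $Y$ closest to $u$. |
| $s$ | Factor by which space is reduced. |
| $1/\sigma$ | Sampling rate. |
| $D=2\sigma^2$ | Maximum length of a pruned shortlist. |

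We use the word RAM with $\Theta(\log n)$-bit words. As usual, a rank is assumed to occupy one word. Stored sets and maps are static dictionaries with linear space, linear expected construction time, and constant worst-case lookup time [13]. All bounds on index size and query time are worst-case bounds. The scratch memory of a query is not counted in the index.

### 2.2 Labels and Tie-Breaking

A *label* is a tuple of integers. Labels of equal length are compared lexicographically, and $\pm\infty$ are the extreme elements. Adding an integer to a label changes its first coordinate. Negation acts on every coordinate and reverses the order.

A *vector* assigns to each vertex either $\infty$ or a label of one fixed length. A *matrix* assigns a nonnegative integer or $\infty$ to each ordered pair of vertices. All products and powers are min-plus:
$$(Mf)(u)=\min_{w}\ \{M(u,w)+f(w)\}.$$
The minimum of the empty set is $\infty$.

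As in [3], $x$ is *closer* to $u$ than $y$ if $(d(u,x),x)<(d(u,y),y)$. For $Y\subseteq V$, we define
$$\varphi_Y(u)=\min\{(d(u,x),x)\mid x\in Y,\ d(u,x)<\infty\}.$$

## 3. ALL-DISTANCES SKETCHES

Each vertex $v$ receives an independent rank $r(v)$, uniform in $[0,1]$. The ranks are almost surely distinct.

**Definition 3.1** (ADS [10])**:** *The sketch $\mathcal A_k(u)$ consists of the pairs $(x,d(u,x))$ such that $d(u,x)<\infty$ and fewer than $k$ vertices are both closer to $u$ than $x$ and of smaller rank than $x$.*

We also write $x\in\mathcal A_k(u)$. The definition makes sense for any function $V\times V\to\mathbb Z_{\ge0}\cup\{\infty\}$ in place of $d$. The following standard fact shows that it suffices to retrieve a superset.

**Lemma 3.2:** *Let $Q\supseteq\mathcal A_k(u)$ be a set of vertices at finite distance from $u$, given with their distances. Then $\mathcal A_k(u)$ can be extracted in $O(|Q|\log n)$ time.*

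*Proof.* Keep $x\in Q$ if fewer than $k$ members of $Q$ are closer and of smaller rank. This takes one sorted scan with a heap, and it keeps every member of $\mathcal A_k(u)$. Now let $x\in Q\setminus\mathcal A_k(u)$. Among the vertices closer than $x$, the $k$ of smallest rank all have smaller rank than $x$. Each of them belongs to $\mathcal A_k(u)\subseteq Q$, so $x$ is discarded. $\square$

## 4. SHORTLISTS

### 4.1 Underlying Idea

Suppose that we want the distance from $u$ to a fixed target. We can store the answer at $n/L$ *anchors*, chosen so that every vertex has a shortest path that meets an anchor or the target within $L$ edges. The difficulty is to find that anchor, because the number of vertices within $L$ edges may be exponential in $L$.

We therefore provide a short list of candidates for the position of the path after $2^j$ edges, for $j=0,1,\dots,\log L$. Lists for $2^{j-1}$ edges can be composed into lists for $2^j$ edges, but this squares their length. To shorten them again, we rank the candidates by a lower bound on their remaining distance.

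The lower bound comes from a random sample of vertices whose answers are stored. Evaluating it is a shortest-path problem over $2^j$ edges in the reversed graph. Two more families of lists for $2^{j-1}$ edges solve that problem. Hence each level uses four structures of the level below, and both the space and the time remain under control.

### 4.2 Definition and Properties

**Definition 4.1** (Shortlist)**:** *Let $C$ be a matrix and $f$ a vector. A $(C,f)$-shortlist at $u$ is a set of pairs $(w,c)$ with $C(u,w)\le c<\infty$ such that, if $(Cf)(u)<\infty$, some pair satisfies $c+f(w)=(Cf)(u)$.*

The minimum of $c+f(w)$ over a shortlist is always $(Cf)(u)$. Thus, we can evaluate $Cf$ whenever we can produce shortlists and evaluate $f$. Importantly, our structures produce shortlists *without* evaluating $f$.

#### 4.2.1 Composition

**Lemma 4.2:** *Let $\Lambda_1(u)$ be a $(B,Bf)$-shortlist at $u$, and let $\Lambda_2(v)$ be a $(B,f)$-shortlist at $v$ for each $v$. Then*
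$$\{(w,c_1+c_2)\mid (v,c_1)\in\Lambda_1(u),\ (w,c_2)\in\Lambda_2(v)\}$$
*is a $(B^2,f)$-shortlist at $u$. It remains one if only the smallest cost is kept for each $w$.*

*Proof.* Every cost satisfies $c_1+c_2\ge B(u,v)+B(v,w)\ge B^2(u,w)$. If $(B^2f)(u)$ is finite, choose $(v,c_1)$ with $c_1+(Bf)(v)=(B^2f)(u)$, and then $(w,c_2)$ with $c_2+f(w)=(Bf)(v)$. The resulting pair is optimal. Its cost equals $B^2(u,w)$, so it is the smallest cost for $w$. $\square$

#### 4.2.2 Pruning

To *tag* a vector $f$, we append the coordinate $w$ to each finite label $f(w)$. Deleting the last coordinate commutes with taking lexicographic minima. Hence a shortlist for the tagged vector is also a shortlist for the original one.

Let $f$ be tagged, and put $g=Cf$ and $U=\{u\mid g(u)<\infty\}$. For $u\in U$, exactly one vertex $a(u)$ minimizes $C(u,w)+f(w)$, namely the last coordinate of $g(u)$. Every shortlist at $u$ contains the pair $(a(u),C(u,a(u)))$.

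For a sample $S\subseteq U$, let $q(z)=-g(z)$ for $z\in S$ and $q(z)=\infty$ otherwise. We define $F=\{a(z)\mid z\in S\}$ and
$$f^-(w)\;=\;-(C^{\mathsf T}q)(w)\;=\;\max\{g(z)-C(z,w)\mid z\in S,\ C(z,w)<\infty\},\tag{1}$$
where the maximum of the empty set is $-\infty$. We have $g(z)\le C(z,w)+f(w)$, with equality exactly when $w=a(z)$. Therefore,
$$f^-(w)\le f(w),\quad\text{with equality if and only if } w\in F.\tag{2}$$

Consider a shortlist with at most one pair per vertex. To *prune* it, we sort its pairs $(w,c)$ by the key $c+f^-(w)$ and keep the first $D$. Among equal keys, members of $F$ come first, and remaining ties are broken by ID.

**Lemma 4.3:** *Fix such a $(C,f)$-shortlist at every vertex. Put each vertex of $U$ into $S$ independently with probability $1/\sigma$. Let $X$ be the set of $u\in U$ whose pruned list does not contain $a(u)$. Then $\mathbb E|X|\le n\sigma/D$.*

*Proof.* Call $(u,w)$ *deceptive* if $u\in U$, $C(u,w)<\infty$, and $C(u,w)+f^-(w)<g(u)$.

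We first count deceptive pairs. Fix $w$, and order the vertices $u\in U$ with $C(u,w)<\infty$ by nonincreasing value of $g(u)-C(u,w)$. By (1), the $t$-th vertex can form a deceptive pair with $w$ only if none of the first $t$ vertices is in $S$. This has probability $(1-1/\sigma)^t$. Summing over $t\ge1$ and over $w$, the expected number of deceptive pairs is at most $n\sigma$.

Next, fix $u\in U$, and suppose that $(w,c)$ precedes the pair of $a(u)$ in the sorted list. We claim that $(u,w)$ is deceptive. By (2), the key of $a(u)$ is at most $g(u)$, so $c+f^-(w)\le g(u)$.

- If the inequality is strict, the claim follows from $C(u,w)\le c$.
- Otherwise, both keys equal $g(u)$. Then $f^-(a(u))=f(a(u))$, so $a(u)\in F$ by (2). The tie rule forces $w\in F$, and hence $c+f(w)=g(u)$. This contradicts the uniqueness of $a(u)$.

Consequently, each $u\in X$ belongs to at least $D$ deceptive pairs, and the bound follows. $\square$

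### 4.3 Retrieving a Shortlist

Fix an integer $\sigma$ with $2\le\sigma\le m$, and let $D=2\sigma^2$.

**Definition 4.4** (Local matrix)**:** *A matrix $M$ is $\sigma$-local if each of $M$ and $M^{\mathsf T}$ has a set of $O(m/\sigma)$ heavy rows such that every other row has at most $D$ finite entries, which can be listed in $\sigma^{O(1)}$ time.*

We now define a structure $\mathcal T_j(M,f)$ that returns $(M^{2^j},f)$-shortlists for a $\sigma$-local matrix $M$.

**Level 0.** For each heavy row $u$, we store one minimizing pair $(w,M(u,w))$. We store the empty list if $(Mf)(u)=\infty$.

**Level $j\ge1$.** Replace $f$ by its tagged version, and put $B=M^{2^{j-1}}$ and $C=B^2$. For a sample $S\subseteq U$, we use $q$ and $F$ as in Section 4.2.2. The structure has four children:
$$\begin{aligned}
T_1&=\mathcal T_{j-1}(M,Bf), & T_2&=\mathcal T_{j-1}(M,f),\\
T_3&=\mathcal T_{j-1}(M^{\mathsf T},B^{\mathsf T}q), & T_4&=\mathcal T_{j-1}(M^{\mathsf T},q).
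\end{aligned}$$
Let $X$ be the set of $u\in U$ for which pruning the composition of $T_1$ and $T_2$ loses $a(u)$. Besides the children, we store only

- the values $q(z)$ for $z\in S$,
- the set $F$, and
- the pair $(a(u),C(u,a(u)))$ for each $u\in X$.

Algorithm 1 describes the query.

**Algorithm 1:** Retrieving a shortlist.

```
Procedure Shortlist(T, u)                  // T has level j
1  if j = 0 then
2      if row u is heavy then return the stored list;
3      return all pairs (w, M(u,w)) with M(u,w) finite;
4  if u ∈ X then return the stored pair;
5  Λ ← Compose(T1, T2, u);
6  for (w, c) ∈ Λ do
7      f⁻(w) ← − min { c' + q(z) : (z, c') ∈ Compose(T3, T4, w) };
8  return the list obtained by pruning Λ;

Procedure Compose(T, T', u)
9  Λ ← { (w, c1 + c2) : (v, c1) ∈ Shortlist(T, u),
                        (w, c2) ∈ Shortlist(T', v) };
10 return Λ, keeping only the smallest cost for each w;
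```

**Lemma 4.5:** *For any choice of the samples, Shortlist applied to $\mathcal T_j(M,f)$ returns an $(M^{2^j},f)$-shortlist of at most $D$ pairs. If the labels of $f$ have $O(1)$ words, it runs in $\sigma^{O(j+1)}$ time.*

*Proof.* We use induction on $j$, and level 0 is immediate. Let $j\ge1$. By Lemma 4.2, Line 5 produces a $(C,f)$-shortlist.

Since $(B^{\mathsf T})^2=C^{\mathsf T}$, the same lemma shows that Line 7 uses a $(C^{\mathsf T},q)$-shortlist at $w$. The vector $q$ can be evaluated by a dictionary lookup, so Line 7 computes (1) exactly.

If $u\in U\setminus X$, the pruned list contains the optimal pair by the definition of $X$. If $u\in X$, that pair is stored. If $u\notin U$, any subset of a shortlist is a shortlist.

Each call to Compose makes at most $1+D$ calls at the level below and returns at most $D^2$ pairs. Thus, a call to Shortlist makes at most $(1+D)(1+D^2)=\sigma^{O(1)}$ calls at the level below. It performs $\sigma^{O(1)}$ other operations on labels. Labels gain one coordinate per level, so they have $O(j+1)$ words. The time bound follows. $\square$

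## 5. CONSTRUCTION

It remains to choose samples for which the structure is small. Algorithm 2 does this. Along with the structure, it returns a temporary table of all $n$ shortlists, so that the construction never has to run Algorithm 1.

**Algorithm 2:** Constructing $\mathcal T_j(M,f)$.

```
Procedure Build(M, f, j)
1  if j = 0 then return the level-0 structure and its table;
2  Tag f;  compute Bf and g = Cf by repeated multiplication by M;
3  T1 ← Build(M, Bf, j−1);  T2 ← Build(M, f, j−1);
4  Compose the tables of T1 and T2 at every vertex;
5  repeat
6      Sample S from U with probability 1/σ;  compute q and F;
7      Compute f⁻ = −Cᵀq by repeated multiplication by Mᵀ;
8      Prune every composed list, and determine X;
9  until |S| + |X| ≤ 4n/σ;
10 T3 ← Build(Mᵀ, Bᵀq, j−1);  T4 ← Build(Mᵀ, q, j−1);
11 return the structure and its table;
```

**Lemma 5.1:** *Let $2\le\sigma\le m$ and $L=2^i\le m$. Let $M$ be $\sigma$-local with $N$ finite entries, and let $f$ have labels of constant length. Assume that all their integers are bounded by $n^{O(1)}$ in absolute value. Then a structure of $O((i+1)L^2m/\sigma)$ words returns an $(M^L,f)$-shortlist of at most $2\sigma^2$ pairs at any vertex in $\sigma^{O(i+1)}$ time. Given $M$ and $f$ explicitly, it can be built in $(m+N)(\sigma L)^{O(1)}$ expected time.*

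*Proof.* We run Build$(M,f,i)$. Correctness and query time are given by Lemma 4.5.

By Lemma 4.3, $\mathbb E(|S|+|X|)\le n/\sigma+n\sigma/D\le2n/\sigma$. By Markov's inequality, each iteration of Lines 5–9 is the last with probability at least $1/2$.

The recursion tree has $O(4^i)=O(L^2)$ nodes. Since $|F|\le|S|$, an internal node stores $O(1+n/\sigma)=O(m/\sigma)$ records. A leaf also stores $O(m/\sigma)$ records.

Labels have $O(i+1)$ coordinates. Descending from level $j$ increases the magnitude of the first coordinate by at most $O(2^j)$ times the largest finite entry of $M$. The other coordinates are original coordinates or vertex IDs, up to sign. Hence a record takes $O(i+1)$ words, which proves the space bound.

In expectation, each node performs $O(L)$ matrix-vector products, each with $O(m+N)$ label operations. It also performs $n\sigma^{O(1)}$ operations on tables. Summing over the nodes gives the construction time. $\square$

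## 6. RETRIEVING AN ADS

### 6.1 The Nearest Target

**Lemma 6.1:** *Let $G$ be directed, let $Y\subseteq V$ have a constant-time membership test, and let $s$ be an integer with $2\le s\le m^{1/4}$. An index of $O(m/s)$ words returns $\varphi_Y(u)$ for any $u$ in $s^{O(\log s)}$ time. It can be built in $O(m\log n)+ms^{O(1)}$ expected time.*

*Proof.* Let $L$ be the smallest power of two that is at least $s$, and let $\sigma=s^4$. We compute $\varphi=\varphi_Y$ by Dijkstra's algorithm on the reversed graph.

Each $u\notin Y$ with $\varphi(u)<\infty$ has an out-neighbor $v$ with $\varphi(u)=\ell(u,v)+\varphi(v)$. We choose one as the parent of $u$. Since lengths are positive, this defines a forest whose roots are the members of $Y$.

Some residue class of depths modulo $L$ contains at most $n/L$ vertices. We call these vertices *anchors* and store $\varphi$ at them. Every vertex of the forest reaches an anchor or a root within $L$ parent steps.

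Let $f(w)=\varphi(w)$ if $w$ is an anchor or belongs to $Y$, and let $f(w)=\infty$ otherwise. We can evaluate $f$ in constant time, because $\varphi(w)=(0,w)$ on $Y$. Let $W(u,u)=0$, let $W(u,v)=\ell(u,v)$ for $(u,v)\in E$, and let all other entries of $W$ be infinite. Then
$$W^Lf=\varphi.$$
Here "$\ge$" follows from the triangle inequality, and "$\le$" follows from the parent path.

The matrix $W$ is $\sigma$-local, where the heavy rows and columns are those of vertices with out-degree or in-degree at least $D$, respectively. Lemma 5.1 gives a structure of $O(s^2\log s\cdot m/s^4)=O(m/s)$ words. A query retrieves one shortlist and minimizes $c+f(w)$ over it. This takes $\sigma^{O(\log L)}=s^{O(\log s)}$ time. $\square$

### 6.2 From Nearest Targets to Sketches

We next show that a small family of target sets captures all sketches. In the following lemma, $d$ may be replaced by any function $V\times V\to\mathbb Z_{\ge0}\cup\{\infty\}$ fixed independently of the ranks.

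**Lemma 6.2:** *Let $K$ be an integer with $40\ln n\le K\le n^{O(1)}$. Using the ranks and $O(\log n)$ further words, we can define a family $\mathcal Y$ of $O(K\log^2n)$ vertex sets with constant-time membership tests, with the following property. With probability $1-O(n^{-2})$, for all $u$ and all $k\le K/4$, every $x\in\mathcal A_k(u)$ is the member closest to $u$ of some $Y\in\mathcal Y$.*

*Proof.* Let $J=\lceil\log n\rceil$ and $V_j=\{v\mid r(v)\le2^{-j}\}$ for $0\le j\le J$. Choose $R=\lceil4\log n\rceil$ independent hash functions $h_1,\dots,h_R:V\to\{1,\dots,2K\}$. Each has $O(1)$ words, constant evaluation time, and pairwise collision probability at most $1/(2K)$ [8]. The family $\mathcal Y$ consists of the sets
$$V_j\cap h_t^{-1}(c)\qquad(0\le j\le J,\quad 1\le t\le R,\quad 1\le c\le2K).$$

Consider the following two conditions on the ranks.

1. $|V_J|\le K$.
2. For all $u$ and $j<J$, if at least $K$ members of $V_j$ are at finite distance from $u$, then at least $K/4$ of the closest $K$ belong to $V_{j+1}$.

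The first fails with probability at most $\binom nKn^{-K}\le1/K!$. Given $V_j$, its members belong to $V_{j+1}$ independently with probability $1/2$. By Hoeffding's inequality, the second fails for fixed $u$ and $j$ with probability at most $e^{-K/8}\le n^{-5}$. Thus, both conditions hold with probability $1-O(n^{-2})$. Fix ranks that satisfy them.

Let $x\in\mathcal A_k(u)$ for some $k\le K/4$, and let $j\le J$ be largest with $x\in V_j$. We claim that fewer than $K$ members of $V_j$ are closer to $u$ than $x$. For $j=J$, this follows from the first condition. For $j<J$, if the claim failed, the second condition would give $k$ closer vertices of rank at most $2^{-j-1}<r(x)$. This contradicts $x\in\mathcal A_k(u)$.

With probability at least $1/2$, a given $h_t$ therefore separates $x$ from all these closer vertices. In that case, $x$ is the closest member of $V_j\cap h_t^{-1}(h_t(x))$. All $R$ functions fail with probability at most $n^{-4}$. A union bound over the $n^2$ pairs $(u,x)$ finishes the proof. $\square$

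To retrieve $\mathcal A_k(u)$, we compute $\varphi_Y(u)$ for all $Y\in\mathcal Y$, discard duplicates and infinite answers, and apply Lemma 3.2.

*Proof of Theorem 1.2.* If $s>m^{1/4}$, we store nothing and run Dijkstra's algorithm at query time, which takes $s^{O(1)}$ time. Otherwise, we take $K=\lceil4k+40\ln n\rceil=O(\kappa)$ and build the index of Lemma 6.1 for each of the $O(\kappa\log^2n)$ sets of Lemma 6.2. Multiplying the bounds and adding the time of Lemma 3.2 gives the theorem. $\square$

*Proof of Theorem 1.1.* We apply the preceding construction with $s=K^4$ to every power of two $K$ in the interval $[40\ln n,\,2^{\sqrt{\log n}}]$. The index for $K$ serves all $k\le K/4$. Its size is $O(m\log^2n/K^3)=O(m/K)$, and these sizes sum to $O(m/\log n)$. The total expected construction time is $m\,2^{O(\sqrt{\log n})}$, and the total failure probability is $O(1/n)$.

Given $k$, let $K$ be the smallest power of two that is at least $\max\{4k,40\ln n\}$, so that $K=O(\kappa)$. If $K\le2^{\sqrt{\log n}}$, its index answers the query in $K^{O(\log K)}$ time. Otherwise $n<K^{\log K}$, and Dijkstra's algorithm meets the same bound. $\square$

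## 7. POLYNOMIAL RETRIEVAL IN UNDIRECTED GRAPHS

The exponent in Lemma 5.1 depends on the number of hops $L$ and not on the space reduction. In an undirected graph, we can make $L=O(1/\delta)$ by hopping over whole balls.

Fix an integer $s\ge2$ and $0<\delta\le1/2$. Let $t$ be the smallest power of two that is at least $2/\delta$, and put $L=2t$ and $\sigma=sL^3$. If $\sigma>m$, Dijkstra's algorithm answers all our queries exactly in $\sigma^{O(1)}$ time without an index. We therefore assume $\sigma\le m$.

### 7.1 Balls and Clusters

For a set $Z\subseteq V$, define
$$\rho(u)=d(u,Z),\qquad \mathrm{Ball}(u)=\{v\mid d(u,v)<\rho(u)\},\qquad \mathrm{Cl}(v)=\{u\mid v\in\mathrm{Ball}(u)\}.$$
Members of $Z$ have empty balls and clusters, and they belong to no ball or cluster. Enlarging $Z$ only shrinks these sets.

Given $\rho$, a ball can be listed by a truncated Dijkstra search. So can the cluster $\mathrm{Cl}(w)$: we search from $w$ and admit a vertex $v$ only when its tentative distance is less than $\rho(v)$. This is correct because, if $u\in\mathrm{Cl}(w)$ and $v$ lies on a shortest $u$–$w$ path, then $d(v,w)<\rho(u)-d(u,v)\le\rho(v)$.

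Initially, let $Z$ contain all vertices of degree greater than $\sigma$, together with a random sample of rate $1/\sigma$. The $i$-th closest vertex to $u$ can be in $\mathrm{Ball}(u)$ only if none of the $i$ closest is sampled. Hence the total size of the balls, which equals that of the clusters, has expectation at most $n\sigma$.

We now add to $Z$ every vertex whose ball or cluster has more than $\sigma^2$ members, and we recompute $\rho$. Then $\mathbb E|Z|=O(m/\sigma)$, and we repeat the whole procedure until $|Z|=O(m/\sigma)$. Every ball and cluster now has at most $\sigma^2$ members, all of degree at most $\sigma$. The expected time is $O(m\log n)+m\sigma^{O(1)}$. We store $\rho$ once, in $n$ words.

Let $H(u,w)=d(u,w)$ if $w=u$ or $w\in\mathrm{Ball}(u)$. Otherwise, let $H(u,w)=\ell(u,w)$ if $uw$ is an edge, and $\infty$ if it is not. For a vertex of degree at most $\sigma$, both its row and its column have at most $\sigma^2+\sigma+1\le D$ finite entries. These can be listed in $\sigma^{O(1)}$ time. Thus, $H$ is $\sigma$-local, and it has $m\sigma^{O(1)}$ finite entries. We define
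$$\tilde d(u,x)=\min\Big\{H^L(u,x),\ \min_{z\in Z}\big(H^L(u,z)+d(z,x)\big)\Big\}.$$
This function does not depend on the ranks.

**Lemma 7.1:** *We have $d\le\tilde d\le(1+\delta)d$.*

*Proof.* The first inequality holds because $H\ge d$. For the second, fix a shortest path from $u_0=u$ to $x$. Given $u_i$, we stop if $x=u_i$ or $x\in\mathrm{Ball}(u_i)$. Otherwise, let $u_{i+1}$ be the first later vertex of the path outside $\mathrm{Ball}(u_i)$. Its predecessor is $u_i$ or lies in $\mathrm{Ball}(u_i)$, so
$$H^2(u_i,u_{i+1})=d(u_i,u_{i+1})\ge\rho(u_i).$$

If we stop at some $i<t$, then $H^L(u,x)=d(u,x)$, because $2i+1\le L$ and $H$ has a zero diagonal.

Otherwise, some $i<t$ satisfies $\rho(u_i)\le d(u,x)/t$. Let $z\in Z$ be nearest to $u_i$. Either $z=u_i$, or the predecessor of $z$ on a shortest path from $u_i$ lies in $\mathrm{Ball}(u_i)$. In both cases, $H^2(u_i,z)=\rho(u_i)$. Since $2i+2\le L$ and the graph is undirected,
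$$\tilde d(u,x)\le d(u,u_i)+2\rho(u_i)+d(u_i,x)\le(1+2/t)\,d(u,x).\qquad\square$$

### 7.2 Retrieval

**Lemma 7.2:** *Let $Y\subseteq V$ have a constant-time membership test. Given $\rho$, an index of $O(m/s)$ words returns $\min_{x\in Y}(\tilde d(u,x),x)$ for any $u$ in $(s/\delta)^{O(\log(1/\delta))}$ time. It can be built in $O(m\log n)+m(s/\delta)^{O(1)}$ expected time.*

*Proof.* We store $\varphi_Y$ on $Z$, in $O(m/\sigma)$ words. Let $f=\varphi_Y$ on $Y\cup Z$, and let $f=\infty$ elsewhere. Then $f$ can be evaluated in constant time. Exchanging the minima in the definition of $\tilde d$ shows that $(H^Lf)(u)$ is the required label. Lemma 5.1 gives space $O(L^2\log L\cdot m/\sigma)=O(m/s)$ and query time $\sigma^{O(\log L)}$. $\square$

*Proof of Theorem 1.3.* Take $s=\lceil\kappa\log^2n\rceil$ and $K=\lceil4k+40\ln n\rceil$. We apply Lemma 6.2 to $\tilde d$ and build the index of Lemma 7.2 for each of its $O(\kappa\log^2n)$ sets. These indexes and $\rho$ take $O(m)$ words in total. Since $s=O(\kappa^3)$, the time bounds follow from Lemmas 7.2 and 3.2. $\square$

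Cohen's estimators for neighborhood sizes and closeness centralities [10] use only the distances from a single vertex, and they do not use the triangle inequality. They therefore apply to these sketches with $\tilde d$ in place of $d$.

## 8. DISTANCE ORACLES

Building one index for each possible target gives the following trade-offs.

**Corollary 8.1:** *For every integer $s\ge2$, each of the following is possible with $O(m+mn/s)$ words.*

1. *Exact distances in a directed graph, with query time $s^{O(\log s)}$.*
2. *$(1+\delta)$-approximate distances in an undirected graph, for $0<\delta\le1/2$, with query time $(s/\delta)^{O(\log(1/\delta))}$.*
3. *Deciding whether a directed path of at most $h$ edges joins two vertices, for a prescribed $h\ge2$, with query time $(sh)^{O(\log h)}$.*

*Proof.* For the first two items, apply Lemmas 6.1 and 7.2 to all singletons $Y=\{x\}$. For the third, give all edges length one, let $L$ be the smallest power of two that is at least $h$, and put $\sigma=sL^3$. For each $x$, apply Lemma 5.1 to $W$ and the vector $f$ that is $0$ at $x$ and $\infty$ elsewhere. The required path from $u$ exists exactly when $(W^Lf)(u)\le h$. In all three cases, if $\sigma>m$, a search of the whole graph meets the time bound. $\square$

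Suppose that $m=O(n)$. The first item then gives space $n^2/2^{\Omega(\sqrt{\log n})}$ with query time $n^{\varepsilon}$, for any fixed $\varepsilon>0$. By comparison, the labeling schemes of [5, 14] save polylogarithmic factors on sparse unweighted graphs.

For space $n^{2-c}$ and constant $\delta$, the second item gives query time $n^{O(c\log(1/\delta))}$. In the oracles of Agarwal [1] and Bilò et al. [7], the corresponding exponent grows linearly in $1/\delta$; see [17] for refinements and a comparison.

Finally, Goldstein et al. [16] obtained the trade-off $ST^{2/(h-1)}=O(m^2)$ between space $S$ and query time $T$ for the third problem, and they conjectured it to be optimal. The conjecture was refuted in [11], with further improvements in [21]. For constant $h$, the third item replaces the exponent $2/(h-1)$ by $\Omega(1/\log h)$.

## 9. CONCLUSIONS

We have shown that the all-distances sketches of a weighted directed graph, for all values of $k$ at once, can be represented in space proportional to the graph. With high probability, every sketch is retrieved exactly, in time quasi-polynomial in $k+\log n$. The accuracy parameter can thus be chosen at query time and has no effect on the storage. The method uses sampled distances as lower bounds and recomputes those bounds recursively in the reversed graph.

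We obtained polynomial retrieval in linear space only for undirected graphs with approximate distances. We do not know whether it is possible for exact sketches, and we have proved no lower bound that excludes it. Improving the query time of Lemma 6.1 to $s^{O(1)}$ would settle this question. It would also give exact distance oracles for sparse graphs with query time $n^\varepsilon$ and space $n^{2-\Omega(\varepsilon)}$.

## APPENDIX

## A. SRSs OF SPARSE GRAPHS

Akiba and Yano observe that SRSs can be as large as ADSs on a clique. We show that sparsity does not prevent this, up to a constant factor. We use only one property of their definition [3, Section 4.2]. An entry $v\ne u$ of $\mathcal A_k(u)$ is omitted from the SRS of $u$ only if some vertex of $\mathcal A_k(u)$, other than $u$ and $v$, lies on a shortest $u$–$v$ path.

**Lemma A.1:** *For all $k\ge1$ and $b\ge2$, there is an undirected planar graph with $n=2kb+1$ vertices and fewer than $2n$ edges whose SRSs have expected total size $\Omega(nk\log(n/k))$.*

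*Proof.* Take $b$ disjoint paths of $2k$ vertices each, with edges of length one. Join every vertex to a new hub by an edge of length $2k$.

Fix a vertex $u$ on one of the paths. Its $2k$ closest vertices form its own path, and the hub comes next. For every remaining vertex $v$, the hub is the only internal vertex of the unique shortest $u$–$v$ path.

The $i$-th closest vertex belongs to $\mathcal A_k(u)$ with probability $\min\{1,k/i\}$, and these events are independent [10]. The hub is therefore absent with probability greater than $1/2$. In that case, every later entry of $\mathcal A_k(u)$ is kept. The expected size of the SRS of $u$ is thus at least
$$\frac12\sum_{i=2k+2}^{n}\frac ki\ \ge\ \frac k2\ln\frac{n+1}{2k+2}\ \ge\ \frac k2\ln\frac{b+1}{2}.$$
Summing over $u$ proves the lemma. $\square$

The counted entries are not neighbors of $u$, so the implicit neighborhood technique of [3] does not remove them.
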